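\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\G}{\mathcal G}
\newcommand{\re}{\operatorname{Re}}

\title{Exact inference for the autocorrelation function of an arbitrary stationary Gaussian process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In every zero-mean stationary Gaussian process, the median of the ratio $y_{t+h}/y_t$ is the autocorrelation of order $h$. This exactness is lost when ratios are pooled by taking their sample median. We prove that exactness and consistency are nevertheless compatible, even if the spectral measure is completely unknown. We construct a randomized pivot that is exactly uniform, at every sample size, for all these processes. It yields an exactly median-unbiased estimator and confidence intervals with exact coverage. They are consistent whenever the autocorrelations decay at a prescribed rate, which may be arbitrarily slow. We also obtain exactly similar, consistent tests of any polynomial restriction on finitely many autocorrelations. Finally, we show that no estimator of this kind exists over all linear processes with symmetric innovations, or when the mean is unknown.
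\end{abstract}

\section{Introduction}

Inference on the autocorrelation function is almost always asymptotic. It is based on the formula of Bartlett (1946) or on its extensions; see, for example, Romano and Thombs (1996) and Hassler, Pohle and Zahn (2025). The distribution of an estimated autocorrelation depends on the autocorrelations at all other lags, and under strong persistence even its limit is not normal; see Hosking (1996).

Exact results go back to Hurwicz (1950). He observed that a ratio of consecutive observations is median unbiased for the parameter of a Gaussian AR(1) model, and conjectured the same for the median of these ratios. Zieli\'nski (1999) proved the conjecture; see also Luger (2006). Andrews (1993) obtained exact estimators and intervals in the Gaussian AR(1) model with intercept and trend. In AR($p$) models, the remaining coefficients become nuisance parameters, and the estimator of Andrews and Chen (1994) is only approximately median unbiased. The classical methods for removing nuisance parameters exactly are designed for exponential families; see Linnik (1968) and Pfanzagl (1979).

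Monta\~n\'es and Ruiz (2026) set a far more ambitious target. They note that the forward ratio $y_{t+h}/y_t$ has median $\rho(h)$ whatever the other autocorrelations are, and their Lemma 3.1 asserts that the median of these ratios is median unbiased for general linear processes. We will see that this assertion fails, even under normality. The question behind it remains: can \emph{any} consistent estimator of $\rho(h)$ be exactly median unbiased without a model for the dependence? There is only one series, and it has as many unknown autocovariances as observations.

In this paper, we show that the answer is yes for Gaussian processes with known mean. We construct randomized estimators satisfying
\[
P\big(\hat\rho_T(h)<\rho(h)\big)=P\big(\hat\rho_T(h)>\rho(h)\big)=\tfrac12
\]
for every $T>h$ and every zero-mean stationary Gaussian process with $|\rho(h)|<1$. A single such sequence is consistent for all stationary ARMA and ARFIMA processes, of all orders. The construction also gives exact confidence intervals and exactly similar tests. As far as we know, no consistent procedure with these exactness properties was available for an unrestricted spectrum. The answer is no for the non-Gaussian class of Monta\~n\'es and Ruiz (2026), and also when the mean is unknown. Our positive results are existence theorems, and we make no claim about rates of convergence or practical performance.

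Section \ref{sec:prelim} describes the model and what ratios can deliver. Section \ref{sec:moments} contains the main construction. Section \ref{sec:exact} derives the estimators, the tests and the impossibility results. Section \ref{sec:concl} concludes.

\section{Autocorrelation function: Exact inference via ratios}
\label{sec:prelim}

\subsection{The model}

Let $\G$ be the class of all zero-mean stationary Gaussian processes with positive variance. Each is described by a finite symmetric spectral measure $\mu$ on the circle, with $\gamma(k)=\int\cos k\omega\,d\mu$ and $\rho(k)=\gamma(k)/\gamma(0)$. We observe $y=(y_1,\dots,y_T)$, and write $E_\mu$ for expectation with respect to $y$.

All our exactness statements hold on $\G$. For consistency, fix any positive sequence $\delta_n\to0$. Let $\G_\delta(\eta)$ consist of the processes in $\G$ with
\begin{equation}\label{eq:class}
\eta\le\gamma(0)\le\frac1\eta,\qquad \frac1n\sum_{k=0}^{n-1}\rho(k)^2\le\frac{\delta_n}{\eta}\quad\text{for all }n\ge1,
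\end{equation}
and let $\G_\delta=\bigcup_{\eta>0}\G_\delta(\eta)$. A Gaussian process is ergodic exactly when the averages in (\ref{eq:class}) tend to zero, so each ergodic process belongs to some $\G_\delta$. The choice $\delta_n=1/\log(n+1)$ covers every process whose autocorrelations decay like a power of the lag or faster.

\subsection{The Hurwicz estimator}

Take $y_t=\varepsilon_t+\varepsilon_{t-3}$ with Gaussian white noise $\varepsilon_t$, and $T=4$. Then $\rho(1)=0$ and $\rho(3)=1/2$. If $s_t$ is the sign of $y_t$, the sign of the median of $y_2/y_1$, $y_3/y_2$ and $y_4/y_3$ is
\[
\tfrac12(s_1s_2+s_2s_3+s_3s_4-s_1s_4).
\]
Its expectation is $-\pi^{-1}\arcsin(1/2)=-1/6$. The median of the ratios therefore exceeds $\rho(1)$ with probability $5/12$, and is not median unbiased.

\subsection{An estimating function based on one ratio}

A single ratio will still be useful. Let $S=2y_1y_{1+h}/(y_1^2+y_{1+h}^2)$, which is a function of $y_{1+h}/y_1$, with $S=0$ if both observations vanish. For $|r|<1$, define
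\[
S_r=\frac{r-S}{1-rS},\qquad \beta_r(y)=S_r+\frac r8\,(2S_r^2-1).
\]
That $S_{\rho(h)}$ is a pivot goes back to Fisher; see Archakov (2026). We add the second term to keep the slope in $r$ away from zero.

\begin{lemma}\label{lem:base}
For all $y$ and $|r|<1$, $|\beta_r|\le9/8$ and $\partial_r\beta_r\ge1/8$. Furthermore, $E_\mu\beta_r=0$ for every process in $\G$ with $\rho(h)=r$.
\end{lemma}

\begin{proof}
We have $|S_r|\le1$ and $\partial_rS_r=(1-S_r^2)/(1-r^2)$. Hence $|\beta_r|\le9/8$ and
\[
\partial_r\beta_r=\big(1+\tfrac r2S_r\big)\partial_rS_r+\tfrac18(2S_r^2-1)\ge\tfrac38-\tfrac14S_r^2\ge\tfrac18 .
\]
If $\rho(h)=r$, the two variables $(y_1\pm y_{1+h})/\sqrt{1\pm r}$ are i.i.d.\ normal, so their polar angle $\Theta$ is uniform. Substitution gives $S_r=-\cos2\Theta$ and $2S_r^2-1=\cos4\Theta$, which have mean zero.
\end{proof}

\section{Exact moment statistics via random filters}
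\label{sec:moments}

In this section, we construct statistics whose expectations are exactly proportional to the powers of the autocorrelations. For \emph{every} data vector, they will also be nearly proportional to the powers of a single estimate. The first property gives exactness. The second allows us to combine them into valid probabilities. The main idea is that two filters with the same modulus produce the same Gaussian distribution. We can thus use one filter to fix the expectation of a statistic, and another to fix its values.

Put $m=\lfloor(T-1)/2\rfloor$, keep $2m+1$ consecutive observations, and relabel them as $y=(y_{-m},\dots,y_m)$, with Euclidean norm $|y|$. A \emph{filter} is a continuous function $\xi$ on the circle with real Fourier coefficients $\xi_t$. It has degree at most $d$ if $\xi_t=0$ for $|t|>d$. We write $\|\xi\|$ for its supremum norm and $\langle\xi,y\rangle=\sum_{|t|\le m}\xi_ty_t$, so that $|\langle\xi,y\rangle|\le\|\xi\|\,|y|$. Let $\mathcal C_d$ be the space of real cosine polynomials of degree at most $d$, and let
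\[
\Psi(x)=\int_1^2\cos(\nu x)\,d\nu .
\]
The function $\Psi$ is Lipschitz, and $|\Psi(x)|\le\min(1,2/|x|)$. If $\xi$ has degree at most $m$, then $\langle\xi,y\rangle$ is normal with variance $\int|\xi|^2d\mu$, and therefore
\begin{equation}\label{eq:gauss}
E_\mu\Psi(\langle\xi,y\rangle)=\int_1^2\exp\Big(-\frac{\nu^2}2\int|\xi|^2d\mu\Big)d\nu .
\end{equation}
In this section, $E$ and $P$ without subscript refer to auxiliary random variables, with $y$ held fixed. We use two known results.

\emph{Fej\'er--Riesz factorization.} Let $\Pi$ retain the positive frequencies and half the constant term of a Fourier series. If $R\in\mathcal C_d$ is positive, then $O_R=\exp(\Pi\log R)$ is a filter with frequencies in $\{0,\dots,d\}$, and $|O_R|^2=R$. For $R\in\mathcal C_{2m}$, we write $[R,y]=\langle e^{-im\omega}O_R,y\rangle$.

\emph{Inequality of Carbery and Wright (2001).} If $Z$ is uniform on a cube of any dimension and $Q\ne0$ is a polynomial of degree at most two, then, with an absolute constant $C$,
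\begin{equation}\label{eq:cw}
P\big(|Q(Z)|\le x\,(EQ(Z)^2)^{1/2}\big)\le C\sqrt x\qquad(x>0).
\end{equation}

\subsection{Correcting a truncated filter}

The first lemma removes exactly a small error in the modulus of a filter, while controlling the statistic at every $y$. Set $d=\lfloor m^{3/4}\rfloor$.

\begin{lemma}\label{lem:transfer}
For every $\epsilon>0$ there is an integer $A$ such that the following holds for all large $m$. There are a Borel function $\chi_1(y)\in[0,1]$, vanishing for $|y|>m^A$, and a random $N\in\mathcal C_{2m}$ with $\|N\|\le1/m$, with this property. Whenever $u$ is a filter of degree at most $d$ and $R\in\mathcal C_{2m}$ satisfy
\[
m^{-1/10}\le|u|^2\le m^{1/10},\qquad \big\|R-|u|^2\big\|\le m^{-A},
\]
there is a statistic $K$, bounded by $3$ and continuous in $(u,R,y)$, such that
\begin{gather}
E_\mu K=\int_1^2E\exp\Big(-\frac{\nu^2}2\int(R+N)\,d\mu\Big)d\nu\quad\text{for all }\mu,\label{eq:t1}\\
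\big|K(y)-\chi_1(y)\Psi(\langle u,y\rangle)\big|\le\epsilon\quad\text{for all }y.\label{eq:t2}
\end{gather}
\end{lemma}

\begin{proof}
Here $C$ denotes absolute constants. For filters of degree at most $2m$, the supremum norm, the $L^2$ norm and the largest coefficient agree up to factors $m^C$.

\emph{Step 1: Expansion of the spectral factor.} Let $R_0$ be either $|u|^2$ or $R$. The derivative of $O_{R_0+xa}$ at $x=0$ is $La=O_{R_0}\Pi(a/R_0)$. Being a derivative of polynomials, it has frequencies between $0$ and $\max(\deg R_0,\deg a)$. Since $2\re(\overline{O_{R_0}}La)=a$, a count of dimensions shows that $L$ is a bijection from $\mathcal C_{2m}$ onto the filters with frequencies $0,\dots,2m$. These two formulas bound the $L^2$ norms of $L$ and $L^{-1}$ by $m^C$. The same holds along the segment $R_0+xa$, $0\le x\le1$, if $\|a\|\le1/m$. Differentiating $|O|^2=R_0+xa$ further gives $O''=-2L|O'|^2$ and $O'''=-6L\re(\overline{O'}O'')$. Consequently,
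\begin{equation}\label{eq:taylor}
\big\|O_{R_0+a}-O_{R_0}-La+L|La|^2\big\|\le m^C\|a\|^3 .
\end{equation}

\emph{Step 2: The statistic.} Fix an integer $I>8/\epsilon$ and a large absolute integer $A_0$, and put $A=7^IA_0$. Let $\sigma$ be uniform on the $I$ values $m^{-7^iA_0}$, $i=1,\dots,I$. With independent $Z_s$ and $Z_k'$, uniform on $[-1,1]$, set $Z=\sum_{|s|\le m}Z_se^{is\omega}$ and $N=\sigma\sum_{k=0}^{2m}Z'_k\cos k\omega$. Define
\begin{equation}\label{eq:K}
K(y)=E\Big\{\Psi\big(\langle u+\sigma Z,y\rangle\big)-\Psi\big([\,|u+\sigma Z|^2,y]\big)+\Psi\big([R+N,y]\big)\Big\}
\end{equation}
and $\chi_1(y)=P(|y|\le\sigma^{-1/2})$. By (\ref{eq:gauss}), the first two terms cancel in expectation under every $\mu$. This proves (\ref{eq:t1}).

For a given $y$, at most one value of $\sigma$ satisfies $\sigma^{-1/2}<|y|<\sigma^{-3}$, and it contributes at most $4/I<\epsilon/2$ to the error in (\ref{eq:t2}). We now condition on one of the other values.

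\emph{Step 3: The case $|y|\le\sigma^{-1/2}$.} The first argument of $\Psi$ in (\ref{eq:K}) is within $m^C\sigma^{1/2}$ of $\langle u,y\rangle$. By Step 1 and $m^{-A}\le\sigma$, the other two are within $m^C\sigma^{1/2}$ of each other. The expression in braces is thus $\Psi(\langle u,y\rangle)+o(1)$, uniformly.

\emph{Step 4: The case $|y|\ge\sigma^{-3}$.} By (\ref{eq:taylor}), each of the three arguments is within $m^C\sigma^3|y|$ of a polynomial $Q$ of degree at most two in the uniform variables. We claim that some non-constant coefficient of $Q$ is at least $m^{-C}\sigma^2|y|$ in absolute value. Given the claim, orthogonality of $1$, $Z_s$, $Z_sZ_t$ ($s<t$) and $Z_s^2-1/3$ gives a bound of the same form for $(EQ^2)^{1/2}$. By (\ref{eq:cw}), $|Q|\ge2\sigma^{5/2}|y|$ with probability $1-o(1)$. The argument then has size at least $\sigma^{5/2}|y|\ge\sigma^{-1/2}$. All three terms in (\ref{eq:K}) therefore have mean $o(1)$, uniformly, and (\ref{eq:t2}) follows.

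It remains to prove the claim. It is clear for the first argument. For the others, put $g(a)=\langle e^{-im\omega}La,y\rangle$ and $g_k=g(\cos k\omega)$. By Step 1,
\begin{equation}\label{eq:g}
m^{-C}|y|\le\max_{0\le k\le2m}|g_k|\le m^C|y| .
\end{equation}
The linear coefficients of the third argument are $\sigma g_k$, with $R_0=R$, so the claim holds for it.

For the second argument, take $R_0=|u|^2$ and $a_s=2\re(e^{is\omega}\bar u)$. Up to a constant,
\[
Q=\sigma\sum_sg(a_s)Z_s+\sigma^2\sum_{s,t}Q_{st}Z_sZ_t,\qquad
Q_{st}=g_{|s-t|}-g\big(\re(La_s\overline{La_t})\big).
\]
Let $\kappa$ be the largest of the numbers $|g(a_s)|$ and $|Q_{st}|$. We show that, for all $k\le 2m$,
\begin{equation}\label{eq:gk}
|g_k|\le m^C\big(\kappa+\epsilon_m|y|\big),\qquad \epsilon_m=\exp(-m^{1/20}/20).
\end{equation}
The polynomial $R_1=m^{-1/10}\sum_{0\le j\le m/(20d)}(1-m^{-1/10}R_0)^j$ has degree at most $m/10$, and $\|R_0R_1-1\|\le\epsilon_m$. For $k\le0.8m$, the filter $v=\frac12uR_1\cos k\omega$ has degree at most $m$, and $\sum_sv_sa_s=R_0R_1\cos k\omega$. Applying $g$ proves (\ref{eq:gk}) for these $k$.

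For larger $k$, use $Q_{st}$ with $s=-\lfloor k/2\rfloor$ and $t=\lceil k/2\rceil$. Both $La_s$ and $La_t$ have frequencies in $[0,k/2+1+2d]$, so $\re(La_s\overline{La_t})$ has degree at most $k/2+1+2d$. Hence
\[
|g_k|\le\kappa+m^C\max_{j\le k/2+1+2d}|g_j| .
\]
One application extends (\ref{eq:gk}) to $k\le1.5m$, and a second extends it to $k\le2m$. Comparison with (\ref{eq:g}) gives $\kappa\ge m^{-C}|y|$, which proves the claim.
\end{proof}

Note that neither $\chi_1$ nor the law of $N$ depends on $u$ or $R$. The noise $N$ will therefore contribute only a common factor to all the expectations below.

\subsection{Splitting the spectrum into bands}

We next make the series behave like a collection of independent normal variables, one for each frequency band. Adjacent bands are put in quadrature, as in the Wilson bases of Daubechies, Jaffard and Journ\'e (1991). For smooth spectra, an asymptotic reduction to independent variables is given by Golubev, Nussbaum and Zhou (2010). Here we need exact identities for all spectra.

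Fix a smooth real function $\psi$, supported in $[-2/3,2/3]$, with $\sum_{b\in\mathbb Z}\psi(z-b)^2=1$. Let $B=2\lfloor\sqrt m\rfloor$. For $b=-B,\dots,B$ and $\omega\in(-\pi,\pi]$, put $x_b=b/B$, $z_b=B\cos\omega-b$ and
\[
e_b(\omega)=\begin{cases}\psi(z_b),&b\text{ even},\\ i\,\mathrm{sign}(\omega)\,\psi(z_b),&b\text{ odd}.\end{cases}
\]
For odd $b$, $\psi(z_b)$ vanishes near $0$ and $\pi$, so each $e_b$ is a smooth filter. Moreover,
\begin{equation}\label{eq:wilson}
\sum_b|e_b|^2=1,\qquad \re(e_b\overline{e_{b'}})=0\quad(b\ne b').
\end{equation}
Write $X_b=\langle e_b,y\rangle$ and $\mu_b=\int|e_b|^2d\mu$. Let $\mathcal K$ be a compact set of real polynomials of degree at most $H$, all positive on $[-1,1]$. For $p\in\mathcal K$ and a nonnegative vector $\lambda=(\lambda_b)$, define
\[
\Phi_{p,\lambda}(X)=\prod_b\cos\Big(X_b\sqrt{2p(x_b)+2\lambda_b}\Big).
\]

\begin{lemma}\label{lem:bands}
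Let $\epsilon>0$. For all large $m$ there are a Borel function $\chi_2(y)\in[0,1]$ and statistics $K_{p,\lambda}$, for $p\in\mathcal K$ and $0\le\lambda_b\le\log^3m$, bounded by $3$ and continuous in $(p,\lambda,y)$, such that
\begin{gather}
E_\mu K_{p,\lambda}=\int_1^2\exp\Big(-\nu^2\int p(\cos\omega)\,d\mu\Big)W_\lambda(\nu^2\mu)\,d\nu\quad\text{for all }\mu,\label{eq:b1}\\
\Big|K_{p,\lambda}(y)-\chi_2(y)\int_1^2\Phi_{p,\lambda}(\nu X)\,d\nu\Big|\le\epsilon\quad\text{for all }y.\label{eq:b2}
\end{gather}
Here $W_\lambda>0$ does not depend on $p$, and $|\log W_\lambda(\mu)+\sum_b\lambda_b\mu_b|\le\epsilon\,\gamma(0)$.
\end{lemma}

\begin{proof}
Take $A$ from Lemma \ref{lem:transfer} with $\epsilon/2$. Fix an integer $I>8/\epsilon$, and put $D=m^{1/(4I)}$ and $k_0=4I(A+1)$. Constants may now depend on $\mathcal K$ and $\epsilon$. Let $\tau$ be uniform on $\{D^{-1},\dots,D^{-I}\}$, let $s_b$ be random signs, and let $Z_{bk}$ be uniform on $[-1,1]$, all independent. Define
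\[
q_b(z)=\sum_{k=0}^{k_0-1}\tau^{k+1}Z_{bk}z^k,\qquad
F_b(z)=\sqrt{2\{p(x_b+z/B)+\lambda_b+q_b(z)\}},
\]
and $u^*=\sum_bs_be_bF_b(z_b)$. By (\ref{eq:wilson}),
\[
|u^*|^2=2p(\cos\omega)+2q,\qquad q=\sum_b|e_b|^2\{\lambda_b+q_b(z_b)\},
\]
and $q$ does not depend on $p$.

At most two bands overlap at any point, so the derivatives of order $l$ of $u^*$ and $q$ are $O(B^l\log^3m)$. Since $d/B$ is of order $m^{1/4}$, their Fourier truncations $u$ and $\tilde q$ at degree $d$ have uniform errors smaller than any power of $1/m$. We can therefore apply Lemma \ref{lem:transfer} to $u$ and $R=2p(\cos\omega)+2\tilde q$. Let $K_{p,\lambda}$ be the average of the resulting statistic over $\tau$, $s_b$ and $Z_{bk}$. Then (\ref{eq:b1}) holds with $W_\lambda(\mu)=E\exp\{-\int(\tilde q+N/2)d\mu\}$. The bound on $\log W_\lambda$ follows because $\|\tilde q+N/2-\sum_b\lambda_b|e_b|^2\|\to0$ uniformly.

For (\ref{eq:b2}), note that $K_{p,\lambda}$ is within $\epsilon/2+o(1)$ of $\chi_1(y)E\Psi(\langle u^*,y\rangle)$. We will take $\chi_2\le\chi_1$, so we may assume $|y|\le m^A$. For a power series $f=\sum_kf_kz^k$, put $\ell_b(f)=\langle e_bf(z_b),y\rangle$ and
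\[
\|f\|_\tau=\sum_k|f_k|\tau^{-k},\qquad v_b=\sup_{k\ge0}\tau^k|\ell_b(z^k)|,\qquad V^2=\sum_bv_b^2 .
\]
The norm $\|\cdot\|_\tau$ is submultiplicative, and $|\ell_b(f)|\le v_b\|f\|_\tau$. The polynomial $\Delta_b=p(x_b+z/B)-p(x_b)+q_b(z)$ has $\|\Delta_b\|_\tau=O(\tau)$, because $B\tau^2\ge1$. Write $c_b=\sqrt{2p(x_b)+2\lambda_b}$, which is bounded away from zero. The binomial series for $F_b=(c_b^2+2\Delta_b)^{1/2}$ gives
\begin{equation}\label{eq:jet}
\langle u^*,y\rangle=\sum_bs_b\big\{c_bX_b+c_b^{-1}\ell_b(\Delta_b)+r_b\big\},\qquad r_b=O(\tau^2v_b),
\end{equation}
where the terms in braces do not depend on the signs.

Now $V$ depends only on $y$ and $\tau$, and is nondecreasing in $\tau$. Hence at most one value of $\tau$ has $D^{-1/3}<\tau V<D^{1/3}$, and it contributes an error of at most $2/I<\epsilon/4$. Set $\chi_2(y)=\chi_1(y)P(\tau V\le D^{-1/3})$ and condition on one of the other values.

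If $\tau V\le D^{-1/3}$, the mean square distance between (\ref{eq:jet}) and $\sum_bs_bc_bX_b$ is $O(\tau^2V^2)=o(1)$. Also $E\Psi(\sum_bs_bc_bX_b)=\int_1^2\Phi_{p,\lambda}(\nu X)d\nu$, as required.

Suppose that $\tau V\ge D^{1/3}$. For $k\ge k_0$ we have $\tau^k|\ell_b(z^k)|\le D^{-k_0}|y|\le1/m$. Given the signs, the sum (\ref{eq:jet}) without the $r_b$ is affine in the $Z_{bk}$, with variance
\[
\sum_b\sum_{k<k_0}\frac{\tau^{2k+2}\ell_b(z^k)^2}{3c_b^2}\ge\frac{\tau^2(V^2-1)}{C\log^3m}.
\]
By (\ref{eq:cw}), its absolute value exceeds $2D^{-1/6}\tau V$ with probability $1-o(1)$. The sum $\sum_bs_br_b$ has mean square $O(\tau^4V^2)$, and $\tau\le1/D$. Thus $|\langle u^*,y\rangle|\ge D^{-1/6}\tau V\ge D^{1/6}$ with probability $1-o(1)$, and $E\Psi(\langle u^*,y\rangle)=o(1)$. All these bounds are uniform in $p$, $\lambda$ and $y$, which proves (\ref{eq:b2}).
\end{proof}

\subsection{Removing spectral peaks}

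When all the $X_b$ are small, $\Phi_{p,0}(X)$ is close to $\exp\{-\sum_bp(x_b)X_b^2\}$. This fails if the data have a spectral peak. We remove such data by a signed average over $\lambda$.

Divide $[-1,1]$ into $J$ intervals of equal length, and group the indices $b$ into $J$ \emph{cells} according to the position of $x_b$. For $b$ in cell $j$, let $\lambda_b=\Lambda_j\zeta_b^2$, where the $\zeta_b$ are independent standard normal variables. Give $\Lambda_j$ the value $\Lambda$ with weight $2$ and the value $2\Lambda$ with weight $-1$, separately in each cell. Write $E^\pm$ for integration with respect to the resulting signed product measure, whose total variation is at most $3^J$.

\begin{lemma}\label{lem:peaks}
For every $\eta\in(0,1)$ there is $\Lambda$, depending only on $\eta$ and $\mathcal K$, such that, for all $B$, $J$, $X$ and $p\in\mathcal K$,
\[
\Big|E^\pm\Phi_{p,\lambda}(X)-\chi_3(X)\exp\Big(-\sum_bp(x_b)X_b^2\Big)\Big|\le\eta .
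\]
Here $\chi_3(X)=\prod_j\{1-(1-e^{-\Lambda Y_j})^2\}\in[0,1]$, and $Y_j$ is the sum of $X_b^2$ over cell $j$.
\end{lemma}

\begin{proof}
Let $\zeta$ be standard normal and $v\ge0$. The symmetrized variable $\pm\sqrt{\zeta^2+v}$ and a $N(0,1+v)$ variable have the same second moment. As $v\to0$, their densities converge almost everywhere to that of $\zeta$, and their fourth moments converge to $3$. By Scheff\'e's lemma, the difference between the two densities tends to zero in $L^1$ with weight $1+z^4$. We have $|\cos x-1+x^2/2|\le x^4/24$, and $\min(1,x^4)$ is comparable to $(1-e^{-x^2/2})^2$. It follows that, for all sufficiently small $v$,
\begin{equation}\label{eq:one}
\big|E\cos(x\sqrt{\zeta^2+v})-e^{-(1+v)x^2/2}\big|\le\tfrac\eta6\,(1-e^{-x^2/2})^2\quad\text{for all }x.
\end{equation}
Choose $\Lambda$ so that this holds whenever $v\le\Lambda^{-1}\max_{p\in\mathcal K}\max_{[-1,1]}p$.

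We use the following telescoping inequality twice. If $|a_i|\le1$, $|a_i'|\le f_i\le1$ and $|a_i-a_i'|\le c(1-f_i)$, then
\begin{equation}\label{eq:tele}
\Big|\prod_ia_i-\prod_ia'_i\Big|\le c\sum_i(1-f_i)\prod_{l<i}f_l=c\Big(1-\prod_if_i\Big).
\end{equation}

Fix a cell $j$ and $\Lambda'\in\{\Lambda,2\Lambda\}$. Let $A_j(\Lambda')$ be the expectation of the product of the cosines in that cell when $\Lambda_j=\Lambda'$, and let $P_j$ be the sum of $p(x_b)X_b^2$ over the cell. Apply (\ref{eq:one}) with $x=X_b\sqrt{2\Lambda'}$ and $v=p(x_b)/\Lambda'$. Then apply (\ref{eq:tele}) with $f_b=e^{-\Lambda'X_b^2}$ and $c=\frac\eta6(1-e^{-\Lambda'Y_j})$. This gives
\[
\big|A_j(\Lambda')-e^{-P_j-\Lambda'Y_j}\big|\le\tfrac\eta6(1-e^{-\Lambda'Y_j})^2 .
\]
Put $g_j=2e^{-\Lambda Y_j}-e^{-2\Lambda Y_j}=1-(1-e^{-\Lambda Y_j})^2$. Since $1-e^{-2x}\le2(1-e^{-x})$,
\[
\big|2A_j(\Lambda)-A_j(2\Lambda)-e^{-P_j}g_j\big|\le\eta(1-g_j).
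\]
In particular, $|2A_j(\Lambda)-A_j(2\Lambda)|\le1$. Applying (\ref{eq:tele}) across the cells, with $f_j=g_j$, proves the lemma.
\end{proof}

\subsection{The moment statistics}

Write $\boldsymbol\rho=(\rho(1),\dots,\rho(H))$, and use multi-index notation for powers.

\begin{theorem}\label{th:moments}
Let $H,k\ge1$ and $\eta\in(0,1)$. For all large $T$ there are bounded statistics $M_a$, $|a|\le k$, and Borel functions $\chi(y)\in[0,1]$ and $\tilde{\boldsymbol\rho}(y)\in[-1,1]^H$, such that:
\begin{enumerate}
\item[(i)] $E_\mu M_a=\boldsymbol\rho^a\,E_\mu M_0$ for every process in $\G$;
\item[(ii)] $|M_a(y)-\chi(y)\tilde{\boldsymbol\rho}(y)^a|\le\eta$ for every $y$;
\item[(iii)] $E_\mu M_0\ge1-\eta$ for every process in $\G_\delta(\eta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\theta\in\mathbb R^{H+1}$, define $p_\theta$ by $p_\theta(\cos\omega)=\sum_{j=0}^H\theta_j\cos j\omega$. Let $\Omega$ be the open convex cone of those $\theta$ for which $p_\theta>0$ on $[-1,1]$. Let $\Gamma$ be the closed cone of autocovariance vectors $\boldsymbol\gamma=(\gamma(0),\dots,\gamma(H))$. For $w\in C_c^\infty(\Omega)$, put $\hat w(\boldsymbol\gamma)=\int e^{-\theta\cdot\boldsymbol\gamma}w(\theta)d\theta$. Integration by parts shows that $\gamma(j)\hat w$ is the transform of $\partial_jw$.

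The functions $\gamma(0)^k\hat w$ on $\Gamma\setminus\{0\}$ tend to zero at the origin. They also tend to zero at infinity, because $\theta\cdot\boldsymbol\gamma\ge c\gamma(0)$ on the support of $w$, for some $c>0$. They form an algebra, since $C_c^\infty(\Omega)$ is closed under convolution and differentiation. They have no common zero, and they separate points, because the function $\theta\mapsto\gamma(0)^ke^{-\theta\cdot\boldsymbol\gamma}$ on $\Omega$ determines $\boldsymbol\gamma$. By the Stone--Weierstrass theorem they are dense in $C_0(\Gamma\setminus\{0\})$. Squaring and rescaling a suitable element, we obtain $G=\gamma(0)^k\hat w$ with
\[
0\le G\le1\ \text{ on }\Gamma,\qquad G\ge1-\eta/2\ \text{ when }\eta\le\gamma(0)\le4/\eta .
\]
For each $|a|\le k$, we have $\boldsymbol\rho^aG=\hat w_a$, where $w_a$ is a partial derivative of $w$ of order $k$.

Let $\mathcal K=\{p_\theta:\theta\in\operatorname{supp}w\}$ and $C_w=1+\max_a\int|w_a|$. Take $\Lambda$ from Lemma \ref{lem:peaks} with $\eta/(2C_w)$ in place of $\eta$. We next choose $J$. Any arc $\mathcal I$ of length $1/n$ satisfies
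\[
\mu(\mathcal I)^2\le C\iint\Big|\frac1n\sum_{t=1}^ne^{it(\omega-\omega')}\Big|^2d\mu\,d\mu\le\frac{2C}n\sum_{l=0}^{n-1}\gamma(l)^2 .
\]
For large $m$, the supports of the $e_b$ in one cell lie in two arcs of length $O(J^{-1/2})$. Let $\bar\mu_j$ be the sum of $\mu_b$ over cell $j$, so that $\sum_j\bar\mu_j=\gamma(0)$. By (\ref{eq:class}), we can fix $J$ such that, for all large $m$,
\begin{equation}\label{eq:J}
48\Lambda^2\sum_j\bar\mu_j^2\le\eta/4\quad\text{on }\G_\delta(\eta).
\end{equation}

Finally, apply Lemma \ref{lem:bands} with an $\epsilon$ that is small in terms of $J$, $C_w$ and $\eta$. Set $K_{p,\lambda}=W_\lambda=0$ when some $\lambda_b$ exceeds $\log^3m$. The total variation of the signed measure on this set tends to zero. Define
\[
M_a(y)=\int w_a(\theta)\,E^\pm K_{p_\theta,\lambda}(y)\,d\theta,\qquad W=E^\pm W_\lambda .
\]
Autocorrelations are unchanged when $\boldsymbol\gamma$ is rescaled, so (\ref{eq:b1}) gives
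\[
E_\mu M_a=\int_1^2\hat w_a(\nu^2\boldsymbol\gamma)W(\nu^2\mu)\,d\nu=\boldsymbol\rho^a\int_1^2G(\nu^2\boldsymbol\gamma)W(\nu^2\mu)\,d\nu .
\]
This is (i).

For (ii), let $\tilde\gamma(j)=\sum_bX_b^2\cos(j\arccos x_b)$. Then $\tilde{\boldsymbol\gamma}\in\Gamma$ and $\sum_bp_\theta(x_b)X_b^2=\theta\cdot\tilde{\boldsymbol\gamma}$. Let $\tilde{\boldsymbol\rho}$ be the corresponding autocorrelation vector, or zero if $\tilde{\boldsymbol\gamma}=0$. By (\ref{eq:b2}) and Lemma \ref{lem:peaks}, $M_a(y)$ is within $\eta/2+C_w3^J\epsilon+o(1)\le\eta$ of
\[
\chi_2(y)\int_1^2\chi_3(\nu X)\,\hat w_a(\nu^2\tilde{\boldsymbol\gamma})\,d\nu=\chi(y)\,\tilde{\boldsymbol\rho}^a,
\]
where $\chi(y)=\chi_2(y)\int_1^2\chi_3(\nu X)G(\nu^2\tilde{\boldsymbol\gamma})\,d\nu\in[0,1]$.

For (iii), let $L_j$ be the sum of $\nu^2\Lambda\mu_b\zeta_b^2$ over cell $j$. Then $EL_j^2\le48\Lambda^2\bar\mu_j^2$, and (\ref{eq:J}) gives
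\[
E^\pm\exp\Big(-\nu^2\sum_b\lambda_b\mu_b\Big)=\prod_j\big\{1-E(1-e^{-L_j})^2\big\}\ge1-\sum_jEL_j^2\ge1-\frac\eta4 .
\]
By Lemma \ref{lem:bands}, $W(\nu^2\mu)$ differs from the left side by at most $3^J(e^{4\epsilon/\eta}-1)+o(1)\le\eta/4$. Hence $E_\mu M_0\ge(1-\eta/2)^2\ge1-\eta$.
\end{proof}

\section{Exact estimators and tests}
\label{sec:exact}

\subsection{The median-unbiased estimator}

Let $U$ be uniform on $(0,1)$ and independent of the data. The following theorem is our main result.

\begin{theorem}\label{th:main}
Fix $h\ge1$ and a positive sequence $\delta_n\to0$. For every $T>h$ there is a Borel function $Q_T(r)=Q_T(y,U;r)$, continuous and strictly decreasing in $r\in(-1,1)$, with the following properties.
\begin{enumerate}
\item[(i)] For every process in $\G$ with $|\rho(h)|<1$, $Q_T(\rho(h))$ is exactly uniform on $(0,1)$.
\item[(ii)] For every process in $\G_\delta$, $Q_T(r)$ converges in probability to $1$ if $r<\rho(h)$, and to $0$ if $r>\rho(h)$.
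\end{enumerate}
For $0<\alpha<1$, let $\hat\rho_{T,\alpha}=\inf\{r\in(-1,1):Q_T(r)\le\alpha\}$, with $\inf\emptyset=1$. Then, for every process in (i),
\begin{equation}\label{eq:quant}
P\big(\hat\rho_{T,\alpha}<\rho(h)\big)=\alpha,\qquad P\big(\hat\rho_{T,\alpha}>\rho(h)\big)=1-\alpha,
\end{equation}
and $\hat\rho_{T,\alpha}\to\rho(h)$ in probability for every process in $\G_\delta$.
\end{theorem}

\begin{proof}
Fix $n\ge3$. For $(r,x,\alpha)\in[-1,1]^2\times[0,1]$, consider
\[
F^*(r,x,\alpha)=\frac{\alpha e^{n(r-x)}}{1-\alpha+\alpha e^{n(r-x)}}=\alpha+\alpha(1-\alpha)(r-x)g(r,x,\alpha).
\]
The function $g$ is smooth, and both $\partial_\alpha F^*$ and $\partial_r\{(r-x)g\}$ are strictly positive on this compact set. Replace $g$ by a polynomial $\tilde g$, close enough in $C^1$ that both inequalities persist and that the resulting function $\tilde F$ is within $1/n$ of $F^*$. Write $(r-x)\tilde g=\sum_{j=0}^kP_j(r,\alpha)x^j$.

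Apply Theorem \ref{th:moments} with $H=h$ and a small $\eta\le1/n$. Let $M_j$ be the statistic that corresponds to $\rho(h)^j$, and define
\[
F(y;r,\alpha)=\alpha+\alpha(1-\alpha)\Big\{\Big(1-\frac2n\Big)\sum_{j=0}^kP_j(r,\alpha)M_j(y)+\frac{\beta_r(y)}{2n}\Big\}.
\]
If each $M_j$ were replaced by $\chi\tilde\rho(h)^j$, this would equal
\[
\Big(1-\frac2n\Big)\Big[\chi\tilde F(r,\tilde\rho(h),\alpha)+(1-\chi)\alpha\Big]+\Big[\frac{2\alpha}n+\frac{\alpha(1-\alpha)\beta_r}{2n}\Big].
\]
The first bracket is nondecreasing in $\alpha$ and in $r$. By Lemma \ref{lem:base}, the second has derivative at least $1/n$ in $\alpha$ and at least $\alpha(1-\alpha)/(16n)$ in $r$. By Theorem \ref{th:moments}(ii), the replacement changes these derivatives by at most $C_n\eta$ and $C_n\eta\,\alpha(1-\alpha)$, where $C_n$ depends only on $\tilde g$. Choose $\eta<1/(16nC_n)$. Then, for every $y$, $F$ is strictly increasing in $\alpha$, from $0$ at $\alpha=0$ to $1$ at $\alpha=1$. It is also strictly increasing in $r$ when $0<\alpha<1$.

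Define $Q_T(r)$ as the solution of $F(y;r,Q_T(r))=U$. It is continuous and strictly decreasing in $r$. We have $P(Q_T(r)\le\alpha)=E_\mu F(y;r,\alpha)$, and, by Theorem \ref{th:moments}(i), this equals
\begin{equation}\label{eq:law}
\alpha+\Big(1-\frac2n\Big)\big\{\tilde F(r,\rho(h),\alpha)-\alpha\big\}E_\mu M_0+\frac{\alpha(1-\alpha)}{2n}E_\mu\beta_r .
\end{equation}
At $r=\rho(h)$ the last two terms vanish, which gives (i).

This construction is available for all $T\ge T_n$, where we may take $T_n$ strictly increasing. Use it for $T_n\le T<T_{n+1}$. For $h<T<T_3$, use $F=\alpha+\alpha(1-\alpha)\beta_r/2$, which has the same monotonicity and exactness properties. A process in $\G_\delta$ belongs to $\G_\delta(\eta)$ for all small $\eta$, so $E_\mu M_0\to1$ by parts (ii) and (iii) of Theorem \ref{th:moments}. Thus (\ref{eq:law}) equals $F^*(r,\rho(h),\alpha)+o(1)$. This tends to $1$ for $r>\rho(h)$ and to $0$ for $r<\rho(h)$, which gives (ii).

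Finally, for $|r|<1$, $\hat\rho_{T,\alpha}<r$ if and only if $Q_T(r)<\alpha$, and $\hat\rho_{T,\alpha}>r$ if and only if $Q_T(r)>\alpha$. The remaining assertions follow.
\end{proof}

We make three comments. First, $\hat\rho_T(h)=\hat\rho_{T,1/2}$ is exactly median unbiased. The intervals $[\hat\rho_{T,1-\alpha/2},\hat\rho_{T,\alpha/2}]$ are nested, have coverage exactly $1-\alpha$, and shrink to $\rho(h)$ on $\G_\delta$. Second, the sequence $\delta_n$ plays no role in exactness. Equation (\ref{eq:quant}) holds under long memory, arbitrarily near a unit root, and in the presence of random periodic components. Third, a vanishing fraction $\epsilon_T$ of arbitrary outliers can be tolerated. Apply the procedure to an independently and uniformly placed block of length $n_T\le T/2$, with $n_T\to\infty$ and $n_T\epsilon_T\to0$. It remains exact for clean data. It also remains consistent under contamination, because the block contains an outlier with probability at most $2n_T\epsilon_T$.

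\subsection{Similar tests for several autocorrelations}

\begin{theorem}\label{th:tests}
Let $f$ be a real polynomial in $H$ variables and $0<\alpha<1$. There are tests $\varphi_T:\mathbb R^T\to[0,1]$ such that $E_\mu\varphi_T=\alpha$ for every $T$ and every process in $\G$ with $f(\boldsymbol\rho)=0$, and $E_\mu\varphi_T\to1$ for every process in $\G_\delta$ with $f(\boldsymbol\rho)\ne0$.
\end{theorem}

\begin{proof}
Rescale $f$ so that $|f|\le1$ on $[-1,1]^H$, and write $f_n=1-(1-f^2)^n=\sum_ac_ax^a$. With the statistics of Theorem \ref{th:moments}, put
\[
\varphi_T=\alpha+(1-\alpha)(1-1/n)\sum_ac_aM_a .
\]
By part (ii) of that theorem, the sum is within $\eta\sum_a|c_a|$ of $\chi f_n(\tilde{\boldsymbol\rho})\in[0,1]$. Hence $0\le\varphi_T\le1$ for a sufficiently small $\eta\le1/n$. By part (i),
\[
E_\mu\varphi_T=\alpha+(1-\alpha)(1-1/n)f_n(\boldsymbol\rho)E_\mu M_0 .
\]
Let $n$ grow with $T$ as in the previous proof, take $\varphi_T=\alpha$ for small $T$, and use part (iii).
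\end{proof}

Several restrictions can be combined through their sum of squares. The theorem therefore covers the portmanteau hypothesis $\rho(1)=\dots=\rho(H)=0$ with all later autocorrelations unrestricted. It also covers hypotheses about partial autocorrelations, Yule--Walker coefficients and their sums, since these are rational functions of $\boldsymbol\rho$. Inverting the tests gives confidence sets with exact coverage.

\subsection{Non-Gaussian innovations and unknown mean}

We now show that neither normality nor knowledge of the mean can simply be dropped. Here an estimator, possibly randomized, is called median unbiased if $P(\hat\rho\le\rho(h))\ge1/2$ and $P(\hat\rho\ge\rho(h))\ge1/2$. The argument follows the pattern of Bahadur and Savage (1956). Part (i) exploits the large closure of the class of linear processes found by Bickel and B\"uhlmann (1996).

\begin{theorem}\label{th:no}
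(i) Fix $T$ and $h$. Suppose that $\hat\rho$ is median unbiased for $\rho(h)$ under every finite moving average with i.i.d.\ symmetric innovations having a density and all moments. Then $|\hat\rho|\ge1$ for almost every sample.

(ii) If $\hat\rho_T$ is median unbiased on $\G$ for every $T$, it is inconsistent under i.i.d.\ $N(c,1)$ observations for some $c\in\mathbb R$.
\end{theorem}

\begin{proof}
(i) Take coefficients $c_0,\dots,c_q$ whose autocorrelation of order $h$ is $r$, and an integer $L>T+q+h$. Let $\varepsilon_t=\zeta_t(n^{-2}+B_t)$, where the $\zeta_t$ are standard normal and the $B_t$ are Bernoulli with mean $1/n$, all independent. Consider
\[
y_t=n\sum_{j=0}^qc_j\varepsilon_{t-j}+n^{-1/2}\sum_{l=1}^{n^2}\varepsilon_{t-lL}.
\]
Its autocorrelation of order $h$ is $n^2\sum_jc_jc_{j+h}/(n^2\sum_jc_j^2+n)$, which tends to $r$. Given the $B_t$, the sample is Gaussian. With probability tending to one, all the $B_t$ entering the first sum for $1\le t\le T$ vanish, and that sum has conditional variance $O(n^{-2})$. The second sums involve disjoint sets of innovations, none of which enters the first sums, and their conditional variances tend to one in probability. Hence the law of the sample converges in total variation to the law $P_0$ of standard Gaussian white noise.

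We can take $r$ arbitrarily close to $1$ or $-1$, by using a long filter with $c_{jh}=(\pm1)^j$ and zeros elsewhere. Therefore $P_0(\hat\rho\ge1)\ge1/2$ and $P_0(\hat\rho\le-1)\ge1/2$. This proves (i), since $P_0$ is equivalent to Lebesgue measure.

(ii) Add to standard Gaussian white noise an independent Gaussian AR(1) process with unit variance and parameter $\phi\uparrow1$. Then $\rho(h)\to1/2$. For fixed $T$, the law of the sample converges in total variation to the mixture of i.i.d.\ $N(c,1)$ samples over a standard normal $c$. Under this mixture, $P(\hat\rho_T\ge1/4)\ge1/2$ for every $T$. If $\hat\rho_T$ converged to zero in probability for every $c$, dominated convergence would give a contradiction.
\end{proof}

\section{Conclusions}
\label{sec:concl}

The exact inference that Hurwicz sought for the AR(1) model is possible for each autocorrelation of a zero-mean stationary Gaussian process, without any model for the dependence. There exist consistent, exactly median-unbiased estimators, exact confidence intervals and exactly similar tests. Over all linear processes with symmetric innovations, by contrast, every median-unbiased estimator is uninformative.

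Several questions remain open. Our procedures are randomized and not scale invariant, and the sample sizes at which the proofs guarantee precision are far beyond those of applications. It would be of interest to know the best rate of convergence compatible with exactness and, in particular, whether it is $T^{-1/2}$. We also do not know whether a single exact estimator can be consistent for all ergodic processes, without a prescribed sequence $\delta_n$.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, D.W.K. (1993). Exactly median-unbiased estimation of first order autoregressive/unit root models. \emph{Econometrica} 61, 139--165.

Andrews, D.W.K. and Chen, H.-Y. (1994). Approximately median-unbiased estimation of autoregressive models. \emph{Journal of Business \& Economic Statistics} 12, 187--204.

Archakov, I. (2026). A robust similarity estimator. arXiv:2601.12198.

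Bahadur, R.R. and Savage, L.J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics} 27, 1115--1122.

Bartlett, M.S. (1946). On the theoretical specification and sampling properties of autocorrelated time-series. \emph{Supplement to the Journal of the Royal Statistical Society} 8, 27--41.

Bickel, P.J. and B\"uhlmann, P. (1996). What is a linear process? \emph{Proceedings of the National Academy of Sciences} 93, 12128--12131.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Mathematical Research Letters} 8, 233--248.

Daubechies, I., Jaffard, S. and Journ\'e, J.-L. (1991). A simple Wilson orthonormal basis with exponential decay. \emph{SIAM Journal on Mathematical Analysis} 22, 554--573.

Golubev, G.K., Nussbaum, M. and Zhou, H.H. (2010). Asymptotic equivalence of spectral density estimation and Gaussian white noise. \emph{Annals of Statistics} 38, 181--214.

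Hassler, U., Pohle, M.-O. and Zahn, T. (2025). Simultaneous inference bands for autocorrelations. arXiv:2503.18560.

Hosking, J.R.M. (1996). Asymptotic distributions of the sample mean, autocovariances, and autocorrelations of long-memory time series. \emph{Journal of Econometrics} 73, 261--284.

Hurwicz, L. (1950). Least-squares bias in time series. In T.C. Koopmans (ed.), \emph{Statistical Inference in Dynamic Economic Models}. Wiley.

Linnik, Yu.V. (1968). \emph{Statistical Problems with Nuisance Parameters}. American Mathematical Society.

Luger, R. (2006). Median-unbiased estimation and exact inference methods for first-order autoregressive models with conditional heteroscedasticity of unknown form. \emph{Journal of Time Series Analysis} 27, 119--128.

Monta\~n\'es, A. and Ruiz, E. (2026). Robust estimation of the autocorrelation function via forward ratios. arXiv:2607.23744.

Pfanzagl, J. (1979). On optimal median unbiased estimators in the presence of nuisance parameters. \emph{Annals of Statistics} 7, 187--193.

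Romano, J.P. and Thombs, L.A. (1996). Inference for autocorrelations under weak assumptions. \emph{Journal of the American Statistical Association} 91, 590--600.

Zieli\'nski, R. (1999). A median-unbiased estimator of the AR(1) coefficient. \emph{Journal of Time Series Analysis} 20, 477--481.
\par\endgroup

\end{document}
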